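# Evaluation of Large Language Models via Safely Coupled Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Corvelo Benz et al. proposed comparing large language models on responses drawn with shared noise. They proved that this lowers the variance of the comparison when responses are single tokens, one token is correct, and the models either are sufficiently similar or choose between two tokens. We show that, for longer responses, their procedure can double the variance. We then give two mechanisms that are *safe*: they never increase the variance, for any models, any response length and any set of correct responses. The first attaches noise to whole responses. It satisfies a sharp bound on the variance saved and, if the models can evaluate each other's responses, needs one generation per model in expectation. The second runs each model separately from a shared seed. For responses of $K$ tokens over a vocabulary $V$, it needs at most $\lceil\log_2(K\log_2|V|)\rceil+4$ generations, and we prove that this number is asymptotically optimal, including the leading constant. The guarantees extend to every cost that obeys the triangle inequality, and hence to win-rates in pairwise comparisons.

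## 1 Introduction

When two large language models (LLMs) are compared on sampled responses, part of the measured gap is sampling noise. Corvelo Benz et al. [1] suggested cancelling this noise by giving the samplers of both models the same Gumbel variables at every position. In their experiments, this saved up to 75% of the samples.

The accompanying theory is much narrower than the experiments. The main guarantee [1, Proposition 3] requires single-token responses, a unique correct token, full support, and a distance between the models below an unspecified threshold $\varepsilon(m)$. A second guarantee [1, Proposition 2] drops the threshold but allows only two possible responses. Neither applies to proofs, programs or dialogue.

A small example shows what can go wrong. Two LLMs begin their response by picking one of two solution methods uniformly at random. The first LLM succeeds only with the first method, and the second only with the second. With shared noise they always pick the same method, so exactly one of them succeeds. The score difference then has variance $1$, whereas independent sampling gives $1/2$. We ask whether an evaluator who knows nothing about the models or the correct responses can share noise without this risk, and at what price.

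**Our contributions.** We call a mechanism *safe* if, for every pair of LLMs and every set of correct responses, the variance of the score difference is at most its value under independent generation. Logarithms are to base 2 throughout, except in the Gumbel-Max rule.

1. We prove that Gumbel-Max sampling over whole responses is safe, with a sharp bound on the variance saved (Propositions 2 and 4). For single tokens this is the procedure of [1], so their hypotheses of similarity and of a unique correct token can be deleted. For longer responses, it can be simulated efficiently if the models exchange likelihoods (Proposition 6).
2. We construct a safe mechanism, *cascaded generation*, in which the models share only a seed, as in [1]. It uses at most $\lceil\log(K\log|V|)\rceil+4$ generations (Propositions 3 and 4).
3. We prove a matching lower bound. Any safe seed-only mechanism under which identical models usually agree needs $(1-o(1))\log(K\log|V|)$ generations. More generally, we determine the asymptotic cost of keeping the variance within any factor $1+\gamma$ of the independent one (Proposition 7).
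4. Under both mechanisms, neither win-rate in a pairwise comparison can increase (Proposition 5). This extends the result on ties in [1, Proposition 5] to all models and lengths.

**Related work.** Our setting is that of [1], which builds on the Gumbel-Max causal model [2] and its use in LLMs [3, 4]. Sharing noise is the classical method of common random numbers, whose guarantees typically rest on monotonicity of the simulated systems [5]. Lorberbom et al. [6] learn couplings that reduce variance for a given family of problems. Work on correlated sampling [7–12] bounds the probability that two outputs differ. Such a bound does not imply safety, because it leaves open how the outputs are paired when they do differ. Our simulation of the whole-response mechanism is an application of an algorithm of Dombry, Engelke and Oesting [13]. To our knowledge, the comparison inequality, the cascade and the lower bound are new. Appendix A gives further context.

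## 2 Causal Models for Safely Coupled Generation

Let $V$ be a vocabulary with $|V|\ge2$. After padding, responses are elements of $\Omega=V^K$, and we write $D=|V|^K$. An LLM is an arbitrary assignment of next-token distributions to prefixes.

Given a prompt, two LLMs $m$ and $m'$ induce distributions $P$ and $Q$ on $\Omega$. Their overlap and total variation distance are
$$w(z)=\min\{P(z),Q(z)\},\qquad \delta=1-\sum_z w(z).$$
We write $(X,Y)$ for their responses under a coupled mechanism and $(X',Y')$ for independent responses. All noise is redrawn for each evaluation sample.

**Token-level generation.** This is the mechanism of [1]. At position $i$, an LLM with next-token distribution $d_i$ emits $\arg\max_v\{\ln d_i(v)+U_{i,v}\}$. The array $\mathbf U=(U_{i,v})$ consists of independent standard Gumbel variables and is common to all LLMs.

**Sequence-level generation.** Here the Gumbel-Max rule is applied once, to whole responses. In its equivalent exponential form, the LLMs share independent unit exponentials $(E_x)_{x\in\Omega}$ and return
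$$X=\arg\min_x E_x/P(x),\qquad Y=\arg\min_x E_x/Q(x).$$
Section 5 explains how to do this without enumerating $\Omega$.

**Cascaded generation.** Fix an integer $k\ge1$ and define stopping probabilities
$$\eta_t=2^{-2^{k-t}}\quad(1\le t\le k),\qquad \eta_{k+1}=\eta_{k+2}=\tfrac12,\qquad \eta_{k+3}=1 .$$
For each stage $t$ and each history $h\in\Omega^{t-1}$, the shared seed specifies a Gumbel array $\mathbf U^h$ and a stopping set $\Sigma^h\subseteq\Omega$. All these objects are independent.

The set $\Sigma^h$ contains each response independently with probability $\eta_t$, with one exception. If $\eta_1D\le1$, the stopping set of stage 1 equals each singleton with probability $\eta_1$, and is empty otherwise.

Each LLM starts from the empty history and repeats two steps:

1. Generate a response $x$ by token-level generation with noise $\mathbf U^h$.
2. If $x\in\Sigma^h$, return $x$. Otherwise, append $x$ to $h$.

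This takes at most $k+3$ generations. Once two LLMs have produced different responses, their histories differ, and all their later noise is independent. We set
$$k^*=\lceil\log\log D\rceil+1 .$$
For $k\ge k^*$ we have $\eta_1D\le1$, so two different responses never both stop at stage 1.

## 3 Evaluation based on benchmark datasets

A benchmark supplies a random prompt $S_q$ and, for each prompt, a set $C\subseteq\Omega$ of correct responses. With $f=\mathbf 1_C$, the score differences
$$W=f(X)-f(Y),\qquad W'=f(X')-f(Y')$$
have the same mean, and
$$\operatorname{Var}[W']-\operatorname{Var}[W]=\mathbb E[W'^2]-\mathbb E[W^2]=2\,\mathbb E\big[\operatorname{Cov}(f(X),f(Y)\mid S_q)\big].\tag{1}$$
This is [1, Proposition 1], except that the covariance must be conditioned on the prompt, since independent generation also uses the same prompt for both models.

Under token-level generation, (1) can be negative even when all next-token distributions are close. All proofs are in Appendix B.

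**Proposition 1.** *For every $\varepsilon\in(0,1)$, there are a benchmark and two LLMs with full support, whose next-token probabilities differ by less than $\varepsilon$ at every prefix, such that token-level generation gives $\operatorname{Var}[W]\ge(2-\varepsilon)\operatorname{Var}[W']>0$.*

To analyze the other two mechanisms, we use only one property of $(f(x)-f(y))^2$. Call $c:\Omega^2\to[0,\infty)$ a *discrepancy* if
$$c(z,z)=0\qquad\text{and}\qquad c(x,y)\le c(x,z)+c(z,y)\qquad\text{for all }x,y,z.$$
Symmetry is not required. Examples include the squared difference of a binary score, the absolute difference of any score, and edit distance. For a fixed prompt, define
$$\bar c=\mathbb E\,c(X',Y'),\qquad \Gamma_c(z)=\mathbb E\big[c(X',z)+c(z,Y')-c(X',Y')\big]\ge0 .$$

**Proposition 2.** *Under sequence-level generation, for all $P$, $Q$ and every discrepancy $c$,*
$$\mathbb E\,c(X,Y)\le\bar c-\frac1{1+\delta}\sum_z w(z)\Gamma_c(z).\tag{2}$$
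*Equality holds if $P$ and $Q$ agree on the intersection of their supports. Conversely, if $c\ge0$ vanishes on the diagonal but violates the triangle inequality, then $\mathbb E\,c(X,Y)>\bar c$ for some $P$ and $Q$.*

The guarantee for the cascade is expressed through the token-level pair $(X^\circ,Y^\circ)$. Let
$$\alpha=\Pr[X^\circ=Y^\circ],\qquad G_c=\mathbb E\big[\Gamma_c(X^\circ)\mathbf 1\{X^\circ=Y^\circ\}\big],\qquad \Delta_c=\mathbb E\,c(X^\circ,Y^\circ)-\bar c .$$

**Proposition 3.** *Cascaded generation returns $X\sim P$ and $Y\sim Q$, with $\Pr[X=Y]\ge\alpha^{k+3}$. For every discrepancy $c$,*
$$\mathbb E\,c(X,Y)\le\bar c-\frac{\alpha^{k-1}}{12}G_c+\kappa\,\Delta_c,\qquad\text{where}\quad \kappa=\begin{cases}0&k\ge k^*,\\ 2^{-2^k}&k<k^*.\end{cases}\tag{3}$$

The schedule has a simple explanation. Stage $t$ helps when the LLMs agree and stop together, which has weight $\eta_t$. Stage $t+1$ can hurt only if they agreed at stage $t$, now disagree, and both stop, which has weight $\eta_{t+1}^2$. Taking $\eta_{t+1}=\sqrt{\eta_t}$ lets each stage pay for the next. Repeated square roots lead from $1/D$ to $1/2$ in about $\log\log D$ steps.

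We can now state our main guarantee for benchmarks. For each prompt, let $a=P(C)$ and $b=Q(C)$.

**Proposition 4.** *Consider any two LLMs, any $K$, and any sets of correct responses.*

*(i) Under sequence-level generation,*
$$\operatorname{Var}[W']-\operatorname{Var}[W]\ \ge\ 2\,\mathbb E_{S_q}\!\left[\frac{w(C)(1-a)(1-b)+w(\Omega\setminus C)\,ab}{1+\delta}\right].\tag{4}$$

*(ii) Under cascaded generation with $k=k^*$, we have $\operatorname{Var}[W]\le\operatorname{Var}[W']$. The inequality is strict whenever the right side of (4) is positive.*

*(iii) Under either mechanism, for every $n$ and every convex $\psi:\mathbb R\to\mathbb R$, the averages of $n$ independent samples satisfy $\mathbb E\,\psi(\overline W_n)\le\mathbb E\,\psi(\overline{W'}_n)$.*

For $K=1$, token-level and sequence-level generation coincide. With full support and $|C|=1$, the right side of (4) is positive, so [1, Proposition 3] holds with $\varepsilon(m)=\infty$. Part (iii) covers the mean absolute estimation error, which is the quantity measured in the experiments of [1], at every sample size.

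The savings can be arbitrarily large. On a fixed prompt, $\operatorname{Var}[W]\le\Pr[X\ne Y]$. This is at most $2\delta/(1+\delta)$ under sequence-level generation [10–12], and at most $(k+3)(1-\alpha)$ under the cascade. In contrast, $\operatorname{Var}[W']=a(1-a)+b(1-b)$ however close the models are.

## 4 Evaluation based on pairwise comparisons

Now let $f:\Omega\to\mathbb R$ be an arbitrary score, and suppose that the response with the higher score wins. Corvelo Benz et al. proved that coupling produces more ties for sufficiently similar single-token models, and they observed generally lower win-rates on open-ended prompts. The indicator $\mathbf 1\{f(x)>f(y)\}$ is a discrepancy, so our results apply to each win-rate separately.

**Proposition 5.** *Under sequence-level generation, or cascaded generation with $k=k^*$, for all $P$, $Q$ and $f$,*
$$\Pr[f(X)>f(Y)]\le\Pr[f(X')>f(Y')],\qquad \Pr[f(X)<f(Y)]\le\Pr[f(X')<f(Y')].$$
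*If two responses with different scores are possible under both LLMs, then both inequalities are strict, and ties are strictly more likely.*

Both mechanisms couple any number of LLMs at once, so Propositions 2–5 hold simultaneously for all pairs on a leaderboard. As in [1], rankings by average win-rate need not be preserved.

## 5 The cost of safe generation

We measure cost in *passes*. A pass reveals an LLM's next-token distributions along one sequence of $K$ tokens, which may be chosen adaptively. Generating a response takes one pass, and so does computing the likelihood of a given response.

### 5.1 Models that exchange likelihoods

Consider $N$ LLMs with response distributions $P_1,\dots,P_N$. The following is the extremal-function algorithm of [13], specialized to our setting. For $j=1,\dots,N$:

1. Set $b_j(x)=\max_{i<j}\tau_iP_i(x)$ and $\rho_j=\min_{i<j}\tau_iP_i(X_i)/P_j(X_i)$, with $b_1=0$ and $\rho_1=\infty$.
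2. At each arrival time $t<\rho_j$ of a fresh unit-rate Poisson process, generate $x\sim P_j$. If $tP_j(x)>b_j(x)$, set $(X_j,\tau_j)=(x,t)$ and end the round.
3. If nothing was accepted, set $\tau_j=\rho_j$ and let $X_j$ be the earlier response attaining $\rho_j$.

**Proposition 6** (after [13]). *The output $(X_1,\dots,X_N)$ has exactly the joint law of sequence-level generation. Each LLM generates one response in expectation, and each generated response needs at most $N-1$ further likelihood evaluations.*

### 5.2 Models that share only a seed

The previous algorithm is unavailable when the LLMs are run in isolation from one another. A *seed-only sampler* is a single algorithm that is run separately on each LLM. It receives a shared seed, may use private random bits, accesses the LLM only through passes, and returns a response with exactly the LLM's distribution.

For $\gamma\in[0,1/2]$, call such a sampler *$\gamma$-safe* if $\operatorname{Var}[W]\le(1+\gamma)\operatorname{Var}[W']$ for all LLMs, prompts and sets $C$. Define
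$$\Lambda=\log\log\min\{D,1/\gamma\},$$
so that $\Lambda=\log(K\log|V|)$ when $\gamma=0$.

Independent generation is safe and takes one pass, but it does not couple even identical models. Any sampler that does couple them needs about $\Lambda$ passes.

**Proposition 7.** *Cascaded generation with $k=\lceil\Lambda\rceil+1$ is $\gamma$-safe and makes at most $\lceil\Lambda\rceil+4$ passes. Conversely, let $K\ge2$, and consider any $\gamma$-safe seed-only sampler that makes at most $M$ passes.*

*(i) Suppose that, on every LLM, two runs with the same seed agree with probability at least $1/2$. If $\Lambda$ exceeds an absolute constant, then*
$$M\ge\Lambda-2\log\Lambda .$$

*(ii) Fix $\alpha_0\in(0,1)$ and $p>0$. If $M\le2^{p\Lambda}$ and $\Lambda$ is sufficiently large in terms of $\alpha_0$ and $p$, then there are two LLMs that agree with probability at least $\alpha_0$ under token-level generation, but with probability at most $\alpha_0^{\Lambda-4\log\Lambda}$ under the sampler.*

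For $\gamma=0$, part (ii) allows any polynomial number $(K\log|V|)^p$ of passes. Thus the exponent in the agreement bound of Proposition 3 is also asymptotically optimal, even among much more expensive samplers.

## 6 Discussion and Limitations

**Model assumptions.** Our variance guarantees concern binary scores. For real-valued scores we control absolute differences and win-rates, but squared differences need not obey the triangle inequality. By the converse in Proposition 2, Gumbel-Max sampling can increase the variance of a three-valued score even when $K=1$. The lower bound concerns black-box access and the worst-case number of passes.

**Practical considerations.** We compare mechanisms at equal numbers of scored responses. The cascade is therefore most relevant when scoring, for example by experts, costs more than decoding. For $K=2^{12}$ and $|V|=2^{17}$, exact safety takes at most 21 generations. Seven generations keep the variance within a factor $1+2^{-16}$ of the independent one, at every length. We treat the seed as ideal randomness, whereas an implementation would derive $\mathbf U^h$ and $\Sigma^h$ by hashing.

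**Evaluation.** We report no experiments. Token-level generation may outperform both mechanisms on a particular benchmark, since it can correlate responses that are similar without being identical.

## 7 Conclusions

Coupled generation can be made at least as sample-efficient as independent generation for all LLMs, response lengths and sets of correct responses. If the models exchange likelihoods, one generation per model suffices in expectation. If they share only a seed, $(1+o(1))\log(K\log|V|)$ generations are necessary and sufficient.

## A FURTHER RELATED WORK

The sequence-level mechanism is the exponential, or Poisson, coupling of [10, 11]. Its disagreement bound $2\delta/(1+\delta)$ is optimal in the worst case for sampling without communication [9]. A maximal coupling does better for a single pair, but in general it cannot be realized for all pairs at once [6]. Phan et al. [14] simulate the Poisson coupling of several distributions using their mixture as a proposal.

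Recent work studies when paired seeds help in simulation and reinforcement learning [15, 16], and bounds the agreement of multi-token continuations through per-step distances [17]. Other papers reduce the feedback needed to compare LLMs [18], estimate independent win-rates from coupled pairs [19], or construct couplings from samples alone [20].

Our proofs use several existing ideas. The replacement argument for Proposition 2 is in the spirit of monotonicity arguments for common random numbers [5]. Its intermediate coupling uses the bivariate exponentials of [21], and has the same output law as the sampler of [7, 8]. Deriving noise from previously generated text is familiar from watermarking [22]. The lower bound uses the Efron–Stein decomposition [23, Chapter 8].

## B PROOFS

### B.1 Proof of Proposition 1

Take one prompt, $V=\{0,1\}$ and $K$ even. Under both LLMs the first token is uniform. The other tokens are independent of it and of each other, and equal $1$ with probability $1/2+\varepsilon/3$ under $m$ and $1/2-\varepsilon/3$ under $m'$. A response is correct if its first token equals the majority of the others.

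Both accuracies are $1/2$, so $\operatorname{Var}[W']=1/2$ and $\mathbb EW=0$. Under token-level generation the first tokens agree. As $K\to\infty$, the two majorities differ with probability tending to one, and in that case $W^2=1$. Hence $\operatorname{Var}[W]\to1$. ∎

### B.2 Proof of Proposition 2

Consider pairs $(A_z,B_z)$, independent across $z\in\Omega$, where $A_z$ is exponential with rate $P(z)$ and $B_z$ is exponential with rate $Q(z)$. Rate zero means the value $\infty$. Let $X=\arg\min_zA_z$ and $Y=\arg\min_zB_z$. We use two joint laws for a pair:

- The *aligned* law is that of $(E_z/P(z),E_z/Q(z))$.
- The *split* law uses three independent exponential clocks: a common clock of rate $w(z)$, and private clocks of rates $P(z)-w(z)$ and $Q(z)-w(z)$. Each of $A_z$ and $B_z$ is the minimum of the common clock and its own private clock.

Sequence-level generation is the case in which every pair is aligned.

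**Aligning one pair cannot increase the cost.** Fix $z$ and condition on all other pairs. Let $s=\min_{u\ne z}A_u$ be attained at $x$, and let $t=\min_{u\ne z}B_u$ be attained at $y$, with arbitrary minimizers if a minimum is infinite. Put $\xi=\mathbf 1\{A_z<s\}$ and $\zeta=\mathbf 1\{B_z<t\}$. Almost surely,
$$c(X,Y)=c(x,y)+\xi\,[c(z,y)-c(x,y)]+\zeta\,[c(x,z)-c(x,y)]-\xi\zeta\,[c(x,z)+c(z,y)-c(x,y)].$$
The means of $\xi$ and $\zeta$ are the same under both laws. Under the aligned law the two events are nested, so $\mathbb E[\xi\zeta]$ is as large as these means permit. The last bracket is nonnegative, which proves the claim. Applying it to each $z$ in turn, the cost with all pairs aligned is at most the cost with all pairs split.

**The cost with all pairs split.** The total rate of all clocks is $1+\delta$. If the first clock to ring is the common clock of $z$, then $X=Y=z$. If it is the private $P$-clock of $z$, then $X=z$ and, by memorylessness, $Y$ has conditional law $Q$. The remaining case is symmetric. The expected cost is therefore
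$$\frac{\sum_z(P(z)-w(z))\,\mathbb E\,c(z,Y')+\sum_z(Q(z)-w(z))\,\mathbb E\,c(X',z)}{1+\delta}=\frac{2\bar c-\sum_zw(z)\,(\Gamma_c(z)+\bar c)}{1+\delta}.$$
Since $\sum_zw(z)=1-\delta$, this is the right side of (2).

**Equality and the converse.** If $P(z)=Q(z)$ or $w(z)=0$, the aligned and split laws coincide. If this holds for every $z$, then (2) is an equality for every $c$ that vanishes on the diagonal.

Suppose now that $c(x,y)>c(x,z)+c(z,y)$, which forces $x,y,z$ to be distinct. Let $P$ be uniform on $\{x,z\}$ and $Q$ uniform on $\{z,y\}$. The equality case gives
$$\mathbb E\,c(X,Y)-\bar c=\tfrac1{12}\big[c(x,y)-c(x,z)-c(z,y)\big]>0.\qquad∎$$

### B.3 Proof of Proposition 3

Write $M=k+3$, $r_t=\prod_{s<t}(1-\eta_s)$, $G=G_c$ and $\Delta=\Delta_c$.

**Marginals and agreement.** Given the noise of all earlier stages, the response of $m$ at stage $t$ has law $P$. It stops with probability $\eta_t$ whatever its value. Hence a run that reaches stage $t$ has final output law $P$, conditionally on all earlier noise. The same holds for $m'$ and $Q$.

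The two runs agree through stage $t$ and stop there with probability $r_t\eta_t\alpha^t$. Since $\sum_tr_t\eta_t=1$, we get $\Pr[X=Y]\ge\alpha^M$.

**A recursion.** Define the centered cost
$$\tilde c(x,y)=c(x,y)-\mathbb E\,c(x,Y')-\mathbb E\,c(X',y)+\bar c .$$
It has mean zero in either argument when the other is fixed. Under any coupling of $P$ and $Q$, its mean is $\mathbb E\,c-\bar c$. Moreover, $\tilde c(z,z)=-\Gamma_c(z)$. Consequently,
$$\mathbb E\big[\tilde c(X^\circ,Y^\circ)\mathbf 1\{X^\circ=Y^\circ\}\big]=-G,\qquad \mathbb E\big[\tilde c(X^\circ,Y^\circ)\mathbf 1\{X^\circ\ne Y^\circ\}\big]=\Delta+G .$$

Let $\kappa_t$ be the probability that two given distinct responses both belong to a stopping set of stage $t$. It does not depend on the responses, and we have $\kappa_t\le\eta_t^2$, $\kappa_1=\kappa$ and $\kappa_M=1$.

Let $e_t$ be the mean of $\tilde c(X,Y)$ when both runs start at stage $t$ from a common history. Suppose that their responses at this stage differ and at least one run continues. A continuing run then uses noise that the other run never uses, so this case contributes zero. It follows that
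$$e_t=-\eta_tG+\kappa_t(\Delta+G)+(1-\eta_t)\,\alpha\,e_{t+1},$$
where the last term is absent for $t=M$. Unrolling the recursion gives
$$\mathbb E\,c(X,Y)-\bar c=e_1=\sum_{t=1}^Mr_t\alpha^{t-1}\big[\kappa_t\Delta-(\eta_t-\kappa_t)G\big].\tag{5}$$

**Each stage pays for the next.** For every $z$, the triangle inequality gives
$$\mathbb E\,c(X^\circ,Y^\circ)\le\mathbb E\,c(X',z)+\mathbb E\,c(z,Y'),$$
that is, $\Delta\le\Gamma_c(z)$. Multiplying by $\Pr[X^\circ=Y^\circ=z]$ and summing over $z$ yields $\alpha\Delta\le G$. Since $G\ge0$, for $1\le t<M$ we have
$$\alpha^t\kappa_{t+1}\Delta\le\alpha^{t-1}\eta_{t+1}^2G,\qquad r_t(\eta_t-\kappa_t)\ge r_{t+1}\eta_t .$$
Also $\eta_M-\kappa_M=0$. Substituting into (5),
$$e_1\le\kappa\Delta-G\sum_{t=1}^{M-1}\alpha^{t-1}r_{t+1}\big(\eta_t-\eta_{t+1}^2\big).$$
The terms with $t<k$ vanish. The remaining three terms sum to
$$r_{k+1}\alpha^{k-1}\Big(\frac14+\frac\alpha8-\frac{\alpha^2}8\Big)\ge\frac{r_{k+1}\alpha^{k-1}}4 .$$
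Finally,
$$r_{k+1}\ge\prod_{j\ge0}\big(1-2^{-2^j}\big)\ge\frac12\cdot\frac34\cdot\Big(1-\frac1{15}\Big)>\frac13,$$
which proves (3). ∎

### B.4 Proof of Proposition 4

For binary $f$, the function $c(x,y)=(f(x)-f(y))^2=|f(x)-f(y)|$ is a discrepancy. Expanding the squares gives
$$\Gamma_c(z)=2(f(z)-a)(f(z)-b).$$
Part (i) and the weak inequality in (ii) now follow from (1), by averaging (2) and (3) over prompts.

If $w(z)>0$, then $\Pr[X^\circ=Y^\circ=z]>0$. Indeed, with positive probability the Gumbel variable of each token of $z$ is large enough to win under both LLMs. Hence, for every discrepancy,
$$\sum_zw(z)\Gamma_c(z)>0\quad\Longrightarrow\quad\alpha^{k-1}G_c>0.\tag{6}$$
This gives strictness in (ii).

For (iii), the restriction of a convex function to $\{-1,0,1\}$ is an affine function plus a nonnegative multiple of the square. Its mean at $W$ is therefore at most its mean at $W'$. Replace the $n$ samples one at a time, conditioning on the others. ∎

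### B.5 Proof of Proposition 5

If $f(x)>f(y)$, then for every $z$ either $f(x)>f(z)$ or $f(z)>f(y)$. So $c(x,y)=\mathbf 1\{f(x)>f(y)\}$ is a discrepancy, and the first inequality follows from (2) and (3).

Suppose that $w(x),w(z)>0$ and $f(x)\ne f(z)$. The quantity averaged in $\Gamma_c(z)$ is nonnegative, and it equals $1$ on the event $X'=Y'=x$. Thus $\Gamma_c(z)>0$, and strictness follows from (2), or from (3) and (6). For the second inequality, replace $f$ by $-f$. ∎

### B.6 Proof of Proposition 6

We give a direct proof for completeness. In sequence-level generation, let $\tau_i=\min_xE_x/P_i(x)$, attained at $X_i$, and condition on $(X_i,\tau_i)_{i<j}$.

For each earlier winner $x$, we have $E_x=b_j(x)$. For each other response, the conditioning says only that $E_x>b_j(x)$. By memorylessness, the excesses $E_x-b_j(x)$ of these other responses are independent unit exponentials. The smallest value of $E_x/P_j(x)$ among earlier winners is $\rho_j$.

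In round $j$ of the algorithm, the proposals of different responses form independent Poisson processes with rates $P_j(x)$. If $P_j(x)>0$, the first proposal of $x$ that passes the test occurs at time $(b_j(x)+E'_x)/P_j(x)$, where the $E'_x$ are independent unit exponentials. No earlier winner can pass the test before time $\rho_j$. So $(X_j,\tau_j)$ has the correct conditional law, and induction on $j$ proves exactness.

The number of generations in round $j$ is the number of arrivals in $[0,\tau_j]$. The time $\tau_j$ is a stopping time, and by exactness it is a unit exponential. Optional stopping and monotone convergence show that the expected number of arrivals is $\mathbb E\tau_j=1$. ∎

### B.7 Proof of Proposition 7

**Upper bound.** If $D\le1/\gamma$, then $k=k^*$ and $\kappa=0$. Otherwise, $\kappa\le2^{-2^k}\le\gamma$. For a fixed prompt and $c(x,y)=(f(x)-f(y))^2$,
$$\Delta_c=-2\operatorname{Cov}(f(X^\circ),f(Y^\circ))\le\operatorname{Var}[f(X^\circ)]+\operatorname{Var}[f(Y^\circ)]=\operatorname{Var}[W'].$$
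By (3), the cascade is $\gamma$-safe.

**A family of LLMs for the lower bound.** Let $\ell=\lfloor K/2\rfloor$ and $n=|V|^\ell\ge D^{1/3}$, and identify $V^\ell$ with $[n]$. For $g\in[n]^n$, the LLM $m_g$ emits a uniform block $i$, then the block $g_i$, and then a fixed token if $K$ is odd. After the first block, its next-token distribution is a point mass determined by $g_i$ and the position, also on prefixes of probability zero.

A pass reveals at most one coordinate of $g$. Given its shared seed $\omega$ and its private bits, the sampler is therefore a decision tree that queries a set $L$ of at most $M$ coordinates. It returns $(I,g_I)$, where $I$ is uniform on $[n]$ for every $g$. Almost surely $I\in L$, since otherwise changing $g_I$ would make the sampler return an impossible response with positive probability.

For $\varepsilon\in[0,1]$, draw a pair of LLMs as follows. Let $S$ contain each index independently with probability $\varepsilon$. Let $g$ be uniform, and let $g'$ equal $g$ on $S$ and be independently uniform elsewhere. Run the sampler on $m_g$ and $m_{g'}$, obtaining indices $I,J$ and query sets $L,L'$. Define $\varphi(\varepsilon)=\Pr[I=J]$ and, for $0<\varepsilon<1$,
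$$H(\varepsilon)=\sum_i\Pr[I=J=i\mid i\notin S],\qquad A(\varepsilon)=\sum_i\Pr[I=J=i\mid i\in S].$$
Then $\varphi=\varepsilon A+(1-\varepsilon)H$. Put
$$\theta=4\gamma+33/n\le37\min\{D,1/\gamma\}^{-1/3}.$$
For large $\Lambda$, this gives $\log(1/\theta)\ge2^{\Lambda-2}$.

We will show that $\varphi$ is a polynomial of degree at most $M$ whose low-order coefficients are tiny. In the rest of the proof, $k$ denotes an arbitrary nonnegative integer.

**Step 1: a consequence of safety.** We claim that, for $0<\varepsilon\le1/2$,
$$H(\varepsilon)\le M\varepsilon A(\varepsilon)+\theta.\tag{7}$$

Color each index outside $S$ red or blue by an independent fair coin, and take
$$C=\{(i,g_i):i\text{ red}\}\cup\{(i,g'_i):i\text{ blue}\}.$$
Condition on $g$, $g'$, $S$ and the colors. Since $\operatorname{Var}[W']\le1/2$, safety and (1) give $\operatorname{Cov}(f(X),f(Y))\ge-\gamma/4$.

Let $Z=\{i\notin S:g_i=g'_i\}$. Then $f(X)=\mathbf 1\{I\text{ red}\}$ unless $I\in Z$, and $f(Y)=\mathbf 1\{J\text{ blue}\}$ unless $J\in Z$. Changing one of two indicators on an event changes their covariance by at most the probability of that event. As $I$ and $J$ are uniform, we obtain, still conditionally,
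$$\Pr[I\text{ red},\,J\text{ blue}]\ge\frac{\#\text{red}\cdot\#\text{blue}}{n^2}-\frac\gamma4-\frac{2|Z|}n .$$
Now remove the conditioning. The sampler does not see the colors, and $\mathbb E|Z|\le1$, so
$$\Pr[I\ne J,\ I\notin S,\ J\notin S]\ge(1-\varepsilon)^2(1-1/n)-\gamma-8/n .$$
Dividing by $(1-\varepsilon)^2\ge1/4$ gives
$$\sum_{i\ne j}\Pr[I=i,\,J=j\mid i,j\notin S]\ge1-\theta.\tag{8}$$

Let $F_i=\Pr[I=i\mid g,\omega]$. For each $\omega$, write its Efron–Stein decomposition as $F_i=\sum_{T\subseteq[n]}F_i^T$. This decomposition is linear, components with different index sets are orthogonal, and $\mathbb E[F_i\mid g_B,\omega]=\sum_{T\subseteq B}F_i^T$ for every $B$. Inner products below also average over $\omega$.

Each $F_i$ is a linear combination of functions of at most $M$ coordinates, so $F_i^T=0$ when $|T|>M$. Also,
$$\Pr[I=i,\,J=j\mid S]=\sum_{T\subseteq S}\langle F_i^T,F_j^T\rangle .$$
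In particular,
$$\varphi(\varepsilon)=\sum_{k=0}^M\varphi_k\varepsilon^k,\qquad \varphi_k=\sum_i\sum_{|T|=k}\|F_i^T\|^2\ge0,\qquad\sum_k\varphi_k\le1,\tag{9}$$
and $A(\varepsilon)=\sum_i\sum_T\varepsilon^{|T\setminus\{i\}|}\|F_i^T\|^2$.

Since $\sum_iF_i=1$, we have $\sum_iF_i^\emptyset=1$, and $\sum_iF_i^T=0$ for $T\ne\emptyset$. Adding the terms $i=j$ to (8) and using Cauchy–Schwarz,
$$\begin{aligned}1-\theta+H(\varepsilon)&\le\sum_T\varepsilon^{|T|}\Big\|\sum_{i\notin T}F_i^T\Big\|^2=1+\sum_{T\ne\emptyset}\varepsilon^{|T|}\Big\|\sum_{i\in T}F_i^T\Big\|^2\\&\le1+M\sum_i\sum_{T\ni i}\varepsilon^{|T|}\|F_i^T\|^2\le1+M\varepsilon A(\varepsilon).\end{aligned}$$
This proves (7).

**Step 2: expansion by shared queries.** For $i\notin T$, define
$$u_{i,T}=\Pr[I=i,\ T\subseteq L\mid\omega,g_T],\qquad v_{i,T}=\Pr[I=i,\ T\subseteq L\mid\omega,g_T,g_i],$$
and set
$$H_k=M^{-k}\sum_{|T|=k}\sum_{i\notin T}\mathbb E\,u_{i,T}^2,\qquad A_k=M^{-k}\sum_{|T|=k}\sum_{i\notin T}\mathbb E\,v_{i,T}^2 .$$
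The set $L$ has at most $M^k$ subsets of size $k$, so $H_k\le1$ and $A_k\le1$. We claim that, for $0<x\le1/2$,
$$H(x/M)\ge\frac12\sum_kH_kx^k,\qquad A(x/M)\le\sum_kA_kx^k.\tag{10}$$

Fix the seed and the private bits of both runs. A leaf of a decision tree is a partial assignment, and it is reached exactly when the input extends it. Take leaves $\sigma,\sigma'$ of the two trees, both with output index $i$. Let $O$ be the set of indices other than $i$ that both leaves assign.

Given $S$, the probability of reaching both leaves depends only on $S\cap(O\cup\{i\})$. Therefore,
$$\Pr[\sigma,\sigma'\mid i\notin S]=\sum_{T\subseteq O}\varepsilon^{|T|}(1-\varepsilon)^{|O|-|T|}\Pr[\sigma,\sigma'\mid S=T].$$
The same identity holds with $i\in S$ on the left and $S=T\cup\{i\}$ on the right. For $\varepsilon=x/M$, the factor $(1-\varepsilon)^{|O|-|T|}$ lies in $[1/2,1]$.

Replace this factor by $1/2$ in the first identity and by $1$ in the second. Then sum over leaves and average over the seed and the private bits. In the first case, the coefficient of $\varepsilon^{|T|}/2$ becomes
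$$\Pr[I=J=i,\ T\subseteq L\cap L'\mid S=T]=\mathbb E\,u_{i,T}^2,$$
because the two runs are independent and identically distributed given $S=T$, $\omega$ and $g_T$. In the second case, the coefficient of $\varepsilon^{|T|}$ is likewise $\mathbb E\,v_{i,T}^2$. Summing over $i$ proves (10).

**Step 3: a square-root inequality.** We claim that
$$A_k\le15\sqrt{M\max_{j\le k}H_j}.\tag{11}$$

For $B\subseteq T$ and $i\notin T$, let $\mathcal E_{i,T,B}$ be the event that $i$ is queried and that the elements of $T$ queried before $i$ are exactly those of $B$. Write $v_{i,T}=\sum_{B\subseteq T}v_{i,T,B}$, where
$$v_{i,T,B}=\Pr[I=i,\ T\subseteq L,\ \mathcal E_{i,T,B}\mid\omega,g_T,g_i].$$
Also define
$$q_{i,B}=\Pr[\,i\text{ is queried, and every element of }B\text{ is queried before }i\mid\omega,g_B].$$

On $\mathcal E_{i,T,B}$, changing $g$ on $(T\setminus B)\cup\{i\}$ does not alter the run up to the moment it queries $i$. Hence this event does not depend on those coordinates, and $v_{i,T,B}\le q_{i,B}$. By Cauchy–Schwarz, for $|T|=k$,
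$$v_{i,T}^2\le2^k\sum_{B\subseteq T}q_{i,B}\,v_{i,T,B}.$$

For $|B|=j$, counting subsets of $L$ gives
$$\sum_{\substack{T\supseteq B,\ i\notin T\\|T|=k}}\mathbb E[v_{i,T,B}\mid\omega,g_B]\le\frac{M^{k-j}}{(k-j)!}\,u_{i,B}.$$
Each subset of $L$ of size $j+1$ has exactly one element that is queried last, so
$$\sum_{|B|=j}\sum_{i\notin B}\mathbb E\,q_{i,B}^2\le\sum_{|B|=j}\sum_{i\notin B}\mathbb E\,q_{i,B}\le\frac{M^{j+1}}{(j+1)!}.$$
Combining the last three displays and applying Cauchy–Schwarz again,
$$M^kA_k\le2^k\sum_{j=0}^k\frac{M^{k-j}}{(k-j)!}\sqrt{\frac{M^{j+1}}{(j+1)!}\,M^jH_j}=M^k\sqrt M\sum_{j=0}^k\frac{2^{k-j}}{(k-j)!}\cdot\frac{2^j}{\sqrt{(j+1)!}}\sqrt{H_j}.$$
Since $2^j\le2\sqrt{(j+1)!}$ for all $j\ge0$, and $2e^2<15$, this proves (11).

**Step 4: induction on the degree.** Let $\theta_k=\theta^{2^{-k}}$, which increases with $k$. We show that, for all $k\ge0$,
$$H_k\le10^4M\theta_k,\qquad\varphi_k\le10^4M^{k+1}\theta_k.\tag{12}$$

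Both bounds are trivial if $\theta_k>1/2$. Otherwise, set $x=\theta_k$ and $\varepsilon=x/M$. For $j<k$, the induction hypothesis and (11) give
$$A_j\le1500M\theta_{j+1}=1500M\,x^{2^{k-j-1}}.$$
For $j\ge k$ we use $A_j\le1$. By (10), with $s=k-j-1$,
$$M\varepsilon A(\varepsilon)\le\sum_jA_jx^{j+1}\le1500M\,x^k\sum_{s\ge0}x^{2^s-s}+2x^{k+1}\le(4500M+2)\,x^{k+1}.$$
Here we used $\sum_{s\ge0}x^{2^s-s}\le x+\sum_{s\ge1}x^s\le3x$.

Since $\theta=x^{2^k}\le x^{k+1}$, inequality (7) gives $H(\varepsilon)\le(4500M+3)x^{k+1}$. By (10) and (9),
$$H_k\le\frac{2H(\varepsilon)}{x^k}\le(9000M+6)\,x,\qquad \varphi_k\le\frac{\varepsilon A(\varepsilon)+H(\varepsilon)}{\varepsilon^k}\le(9000M+5)M^kx .$$
This proves (12).

**Step 5: conclusion.** For (i), the hypothesis gives $\varphi(1)\ge1/2$. If $M<\Lambda-2\log\Lambda$, then $\theta_M\le2^{-\Lambda^2/4}$. By (9) and (12),
$$\varphi(1)\le10^4(M+1)M^{M+1}2^{-\Lambda^2/4}.$$
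This is less than $1/2$ for large $\Lambda$, a contradiction.

For (ii), take $k=\lfloor\Lambda-3\log\Lambda\rfloor$, so that $\theta_k\le2^{-\Lambda^3/4}$. By (9) and (12), for large $\Lambda$,
$$\varphi(\alpha_0)\le\alpha_0^{k+1}+10^4(k+1)\,2^{p\Lambda(k+1)-\Lambda^3/4}\le2\alpha_0^{\Lambda-3\log\Lambda}.$$
Draw the random pair with $\varepsilon=\alpha_0$. By the central limit theorem, $\Pr[|S|\ge\alpha_0n]\ge1/3$ for large $n$. Hence there is a pair with $|S|\ge\alpha_0n$ on which the sampler's outputs agree with probability at most
$$6\alpha_0^{\Lambda-3\log\Lambda}\le\alpha_0^{\Lambda-4\log\Lambda}.$$
Under token-level generation, the two LLMs of this pair emit the same first block. Their responses therefore agree with probability at least $|S|/n\ge\alpha_0$. ∎
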